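# ONE DELETION, ONE INDUCTION: A SHORT PROOF OF THE PAIRWISE MINIMAX THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tests of one or two upgraded agents can be extrapolated to a whole team. A recent theorem states that, for $m$ agents with common exposure $p$, anchored pairwise extrapolation is minimax if and only if $(1-p)^{m-2}\ge 1/2$. We give a shorter, self-contained proof. When the inequality fails, deleting one interaction term gives a strictly better estimator. When it holds, a downward recursion gives two indistinguishable value tables, and a one-line induction keeps their rewards in range. No linear program, compactness argument, or binomial estimate is needed. The proof does not use symmetry, so it also gives the exact threshold for unequal exposures and for tests of every order.

## 1 INTRODUCTION

A natural forecast for an upgraded team adds the measured individual gains and pair interactions to the baseline. This is the *anchored predictor*. Whether another use of the same measurements can do better depends on each agent's *exposure*, the probability that its version can matter in an episode.

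Take three agents with exposures $.2$, $.4$, and $.5$. Two admissible value tables equal $.50$ at the baseline, every singleton, and every pair, but give the full team $.66$ and $.34$. Every estimator errs by at least $.16$ on one of them, and the anchored predictor never errs by more. Now raise the third exposure to $.6$. The anchored worst-case error becomes $.192$, while omitting the interaction between the first two agents brings it back to $.16$.

The main theorem of *Better Agents, Worse Teams* (Anonymous, Theorem 4) locates this transition for equal exposures. Its proof writes three correction constants in closed form, bounds each separately, and checks the query constraints by substitution. We show that the constants never need to be computed. Both directions follow from one reading of the threshold: *once the activations of a pair are fixed, the outcome in which nobody else is active weighs at least as much as all other outcomes together.* Appendix A contains the whole proof, starting from the definitions.

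## 2 PROBLEM AND NOTATION

Fix $m\ge3$ and exposures $0<p_i<1$. For $C,A\subseteq[m]$, put

$$w_C=\prod_{i\in C}p_i\prod_{i\notin C}(1-p_i),\qquad q_A=\prod_{i\notin A}(1-p_i).$$

If agents activate independently, $w_C$ is the probability that the active set is $C$, and $q_A$ is the probability that nobody outside $A$ is active. The *activation class* $\mathcal A(p)$ of Anonymous consists of the tables

$$F(S)=\sum_{C\subseteq[m]}w_C\,u_C(S\cap C),\qquad S\subseteq[m], \tag{1}$$

where the rewards $u_C(T)$, $T\subseteq C$, range freely over $[0,1]$.

An *estimator* $\phi$ is any real function of the queried values $F(Q)$, $|Q|\le2$. Its worst-case error and the minimax radius are

$$\operatorname{err}(\phi)=\sup_{F\in\mathcal A(p)}|F([m])-\phi(F)|,\qquad R_*=\inf_\phi\operatorname{err}(\phi).$$

The interactions, the anchored predictor, and its error are

$$\Delta_TF=\sum_{U\subseteq T}(-1)^{|T|-|U|}F(U),\qquad P_2F=\sum_{|T|\le2}\Delta_TF,\qquad B_2=\operatorname{err}(P_2).$$

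Taking the whole team as the target loses nothing. For a target inside a larger team, averaging over outside activations gives (1), and our lower-bound tables extend by ignoring the outside agents.

## 3 WHEN PAIRWISE EXTRAPOLATION IS OPTIMAL

**Theorem 1 (Exact pairwise threshold).** *The anchored error is $B_2=\sum_{|C|\ge3}w_C(|C|-1)^2$, and*

$$R_*=B_2\quad\Longleftrightarrow\quad q_A\ge\tfrac12\ \text{ for every pair }A.$$

*In particular, for a common exposure $p$, we have $R_*=B_2$ if and only if $(1-p)^{m-2}\ge1/2$.*

**Deleting one term.** For necessity, remove the interaction of a pair $A=\{i,j\}$ from the predictor. This costs two units of worst-case error when the active set equals $A$, and saves two whenever it strictly contains $A$. The net effect is

$$\operatorname{err}(P_2-\Delta_A)=B_2-2p_ip_j(1-2q_A), \tag{2}$$

a strict improvement when $q_A<1/2$.

**Hiding the worst case.** For sufficiency, we need rewards that attain the anchored error and leave every query at $1/2$. On large active sets, the worst-case rewards seen by the queries follow a parity pattern. We use that pattern on every active set $C$, scaled by a multiplier $\sigma(C)$ that no pair can detect.

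**Lemma 2 (Balancing multiplier).** *Suppose $q_A\ge1/2$ for every pair $A$. There is a function $\sigma:2^{[m]}\to[-1,1]$, equal to $1$ on all sets of size at least three, such that*

$$\sum_Cw_C\,\sigma(C)\,g(C\cap A)=0\qquad\text{for every pair }A\text{ and every function }g. \tag{3}$$

We choose $\sigma$ from large sets to small ones. Equation (3) then balances each value against values on larger sets whose total weight is no greater than its own. The bound $|\sigma|\le1$ therefore passes downward. Appendix A proves the lemma and the theorem.

## 4 WHAT THE SAME ARGUMENT GIVES AT OTHER ORDERS

Suppose every set of size at most $k$ is queried. Write $R_*^{(k)}$ for the minimax radius, $P_kF=\sum_{|T|\le k}\Delta_TF$, and $B_k=\operatorname{err}(P_k)$.

**Theorem 3 (Exact threshold at every order).** *For $1\le k<m$ and $0<p_i<1$,*

$$R_*^{(k)}=B_k\quad\Longleftrightarrow\quad q_A\ge\tfrac12\ \text{ for every }A\text{ with }|A|=k.$$

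*For a common exposure, the condition is $(1-p)^{m-k}\ge1/2$.*

The pairwise proof needs only that the queried coefficients of the remainder are nonzero integers with alternating signs. Appendix B checks this at every order.

## 5 CONNECTIONS TO EARLIER WORK

The model, the sharp anchored error, and the equal-exposure threshold are due to Anonymous, whose Appendix O is the only earlier proof we know. We retain several of its ideas. Our Appendix A.1 rederives that paper's remainder calculation. Equation (2) turns its cancellation obstruction into an estimator. The parity pattern also comes from there: for equal exposures, our multiplier takes the values $-2x_0,\,2x_1,\,-2x_2$ on sets of size $0,1,2$, where the $x_j$ are the constants in its equation (61). What we add is the deletion formula and the induction that bounds these values without evaluating them.

| Step | Earlier proof | This proof |
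|---|---|---|
| Necessity | Recovery program, compactness, and forced signs at a maximizer | Delete one term |
| Construction | Three closed forms built from binomial tails | One recursion |
| Rewards lie in $[0,1]$ | A separate estimate for each constant, two of them through $p\le1/(m-1)$ | One induction |
| Queries equal $1/2$ | Substitution at three query sizes | Immediate from (3) |

The conclusions are also stronger. For unequal exposures, Corollary 12 of Anonymous assumes $q_A\ge4/5$, and Theorem 1 replaces this by the exact constant $1/2$. For $m=k+1$, its Appendix C assumes $p_i\le(1+2^k)^{-1}$, and Theorem 3 gives the exact range $p_i\le1/2$.

The weights $w_C(1-\sigma(C))$ form a pairwise independent law on sets of size at most two. Benjamini et al. (2012) construct laws of limited independence by fixing the top atom, solving for the others, and checking positivity. Berend et al. (2024, Theorem 2.3 and Proposition 3.2) treat the equal-marginal version of our law, with bits complemented, through estimates on Bonferroni polynomials. Positivity corresponds to $\sigma\le1$, whereas we also need $\sigma\ge-1$.

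The remaining tools are standard. Anchored expansions are treated by Kuo et al. (2010), and lower bounds from two indistinguishable inputs by Micchelli & Rivlin (1977). Functions orthogonal to all low-degree polynomials are the usual witnesses for approximate degree (Špalek, 2008). Our induction is an instance of the familiar diagonal-dominance estimate. The proofs invoke no result from the cited works.

## 6 LIMITATIONS AND CONCLUSION

Like the original theorem, these results concern exact queried means and worst-case error over $\mathcal A(p)$. They do not address sampling noise. When the threshold fails, (2) bounds $R_*$ from above but need not determine it.

The proof gives the threshold a direct meaning. The anchored predictor is optimal among all estimators, including nonlinear ones, exactly when it cannot be improved by deleting a single highest-order term.

## A FULL PROOF OF THE PAIRWISE THRESHOLD

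### A.1 The anchored error

The interaction $\Delta_T$ of the function $S\mapsto u_C(S\cap C)$ vanishes unless $T\subseteq C$, because for $i\in T\setminus C$ the terms at $U$ and $U\cup\{i\}$ cancel. Hence

$$\Delta_TF=\sum_{C\supseteq T}w_C\,\Delta_Tu_C,\qquad F([m])-P_2F=\sum_Cw_C\,L_C, \tag{4}$$

where $L_C=u_C(C)-\sum_{T\subseteq C,\,|T|\le2}\Delta_Tu_C$. Collecting terms gives $L_C=0$ for $|C|\le2$. For $c=|C|\ge3$, it gives

$$L_C=u_C(C)-\sum_{\{i,j\}\subseteq C}u_C(\{i,j\})+(c-2)\sum_{i\in C}u_C(\{i\})-\binom{c-1}{2}u_C(\varnothing). \tag{5}$$

Call the sum of the positive coefficients of a linear form its *positive mass*. If the coefficients sum to zero and the variables range over $[0,1]$, the largest absolute value of the form is its positive mass. This applies to the errors of $P_2$ and of $P_2-\Delta_A$ for a pair $A$, since both vanish when all rewards equal $1$.

The positive mass of (5) is $1+c(c-2)=(c-1)^2$. Thus $B_2=\sum_{|C|\ge3}w_C(|C|-1)^2$.

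### A.2 Necessity

Fix $A=\{i,j\}$. By (4), deleting $\Delta_A$ from the predictor adds

$$\Delta_Au_C=u_C(\{i,j\})-u_C(\{i\})-u_C(\{j\})+u_C(\varnothing)$$

to $L_C$ for each $C\supseteq A$. For $C=A$, the positive mass rises from $0$ to $2$. For $C\supsetneq A$, four nonzero integer coefficients in (5) each move one unit toward zero. Two of them are positive, so the positive mass falls by $2$.

These two cases have total weights $p_ip_jq_A$ and $p_ip_j(1-q_A)$, which proves (2). If $q_A<1/2$, it follows that $R_*<B_2$.

### A.3 Sufficiency

*Proof of Lemma 2.* Set $\sigma(C)=1$ for $|C|\ge3$. For the remaining sets $T$, in decreasing order of size, choose $\sigma(T)$ so that

$$\sum_{C\supseteq T}w_C\,\sigma(C)=0.$$

This is possible because $w_T>0$. Every function of $C\cap A$ is a multilinear polynomial in the bits $\mathbf 1\{i\in C\}$, $i\in A$, and hence a linear combination of the indicators $\mathbf 1\{T\subseteq C\}$, $T\subseteq A$. This gives (3).

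We prove $|\sigma(T)|\le1$ by downward induction on $|T|$. Given $|T|\le2$, choose a pair $A\supseteq T$. The sets $C$ with $C\cap A=T$ are $T$ itself and certain strict supersets of $T$. By independence, $T$ carries the fraction $q_A\ge1/2$ of their total weight. Taking $g$ in (3) to be the indicator of $T$, and using the induction hypothesis, we get

$$w_T|\sigma(T)|=\Bigg|\sum_{\substack{C\cap A=T\\ C\ne T}}w_C\,\sigma(C)\Bigg|\le\sum_{\substack{C\cap A=T\\ C\ne T}}w_C\le w_T.\qquad\square$$

Now suppose $q_A\ge1/2$ for every pair, and define rewards in $[0,1]$ by

$$u_C(T)=\begin{cases}\frac12-\frac12(-1)^{|T|}\sigma(C),&|T|\le2,\\[2pt] 1,&|T|\ge3.\end{cases}$$

Each query $Q$ lies in some pair $A$, and $(-1)^{|Q\cap C|}$ is a function of $C\cap A$. So (3) gives $F(Q)=1/2$ for every query, and hence $P_2F=1/2$.

For $|C|\ge3$, the reward $u_C$ is $1$ at $C$ and at singletons, and $0$ at pairs and at $\varnothing$. Thus $L_C=(|C|-1)^2$, and (4) gives $F([m])=1/2+B_2$.

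The rewards $1-u_C$ give a second table with the same queried values and target value $1/2-B_2$. Every estimator errs by at least $B_2$ on one of the two tables. Since also $R_*\le\operatorname{err}(P_2)=B_2$, we have $R_*=B_2$. This proves Theorem 1. $\square$

## B FULL PROOF AT EVERY ORDER

Equation (4) holds with $k$ in place of $2$. Möbius inversion gives $L_C=0$ for $|C|\le k$. For $c=|C|>k$ and $t=|T|\le k$, the coefficient of $u_C(T)$ in $L_C$ is

$$-\sum_{j=0}^{k-t}(-1)^j\binom{c-t}{j}=(-1)^{k+1-t}\binom{c-t-1}{k-t}, \tag{6}$$

since the sum telescopes by Pascal's rule. This is a nonzero integer of sign $(-1)^{k+1-t}$. The only other term of $L_C$ is $u_C(C)$. As before, $B_k$ is the $w$-weighted sum of the positive masses of the $L_C$.

**Necessity.** Let $|A|=k$. The coefficients $(-1)^{k-|T|}$ of $\Delta_A$ sum to zero and have signs opposite to (6). Deleting $\Delta_A$ therefore raises the positive mass by $2^{k-1}$ at $C=A$ and lowers it by $2^{k-1}$ at every $C\supsetneq A$. Hence

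$$\operatorname{err}(P_k-\Delta_A)=B_k-2^{k-1}(1-2q_A)\prod_{i\in A}p_i,$$

which is less than $B_k$ if $q_A<1/2$.

**Sufficiency.** Suppose $q_A\ge1/2$ for all $k$-sets $A$. The proof of Lemma 2, with $k$-sets in place of pairs, gives $\sigma:2^{[m]}\to[-1,1]$ that equals $1$ on sets of size above $k$ and satisfies (3) for every $k$-set. Put

$$u_C(T)=\tfrac12+\tfrac12(-1)^{k+1-|T|}\sigma(C)\quad\text{for }|T|\le k,\qquad u_C(T)=1\quad\text{otherwise}.$$

Every queried value is $1/2$ by (3). For $|C|>k$, these rewards are $1$ at the positive coefficients of $L_C$ and $0$ at the negative ones, so $F([m])=1/2+B_k$. The complementary rewards give the same queried values and target value $1/2-B_k$. Thus $R_*^{(k)}=B_k$, proving Theorem 3. $\square$
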